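\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\cvx}{\gamma_{\mathrm{cvx}}}
\newcommand{\tmu}{\tilde{\mu}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\MMD}{MMD}

\title{Beyond the Triangle Inequality: Prior Stability of Bayesian Optimal Experimental Design Gains One Derivative}
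\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian Optimal Experimental Design (BOED) can score an experiment by the expected integral probability metric (IPM) between the prior and the posterior. Wu, Liang and Yang proved that this utility is Lipschitz in the prior with respect to the same IPM. We show that, for each of the three metrics they work out, a strictly weaker metric suffices once the likelihood has one more derivative. The Wasserstein-1 utility is controlled by convex Lipschitz test functions alone. The utility given by the Maximum Mean Discrepancy (MMD) of a Mat\'ern kernel of smoothness $\nu>1$ is controlled by the MMD of smoothness $\nu+1$. A corresponding bound holds for rougher Mat\'ern kernels, and for the Energy Distance in every dimension. The gain is optimal: for a linear Gaussian experiment in dimension $d\ge2$, the Mat\'ern-$\nu$ utility is Lipschitz in the Mat\'ern-$\nu'$ MMD if and only if $\nu'\le\nu+1$ and $\nu'<2\nu$. Weighted forms of the bounds hold on unbounded spaces under polynomial moment conditions. As an application, the guaranteed error of the best $n$-point prior improves by a factor $n^{-1/d}$, uniformly over designs, and the new rates are minimax optimal.
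\end{abstract}

\section{Introduction}

An experiment has to be chosen before its outcome is known. Bayesian Optimal Experimental Design (BOED) makes this choice by asking how far the data are expected to move the prior \citep{lindley1956}. Let $x\in\gX\subseteq\R^d$ be the parameter, $\mu$ its prior, $\xi$ a design, and $\mu^y$ the posterior after observing $y\in\gY$. Building on the Wasserstein criterion of \citet{helin2025}, \citet{wu2026} measure the move by an integral probability metric (IPM) $\gamma_\gF$, and select the design that maximizes
\[
U_\gF(\mu;\xi)=\int_\gY\gamma_\gF(\mu,\mu^y)\,p(y\mid\xi)\,dy .
\]

In computations, $\mu$ is replaced by an approximation $\tmu$, such as a grid or a set of particles. The main theorem of \citet[Theorem 4.2]{wu2026} bounds the effect of this replacement:
\begin{equation}\label{eq:old}
|U_\gF(\mu;\xi)-U_\gF(\tmu;\xi)|\le \bar K\,\gamma_\gF(\mu,\tmu).
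\end{equation}
They verify its hypothesis for Gaussian noise on a compact parameter space and three metrics: the Wasserstein-1 distance $W_1$, the Maximum Mean Discrepancy (MMD) with a Mat\'ern kernel, and, in dimension one, the Energy Distance (ED).

It may seem natural that the same metric appears on both sides of \eqref{eq:old}. We prove that in all three cases the metric on the right is stronger than necessary. The signed measure $\mu^y-\mu$ is a multiple of $w\mu$, where $w$ is the centered likelihood. The sensitivity of the utility is governed by the product $wf$, where $f$ is an optimal test function for $w\mu$. Because $\mu$ is nonnegative, $w\mu$ has the same sign as $w$, and this forces $wf$ to be more regular than $f$. Table~\ref{tab:summary} shows what this yields.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
&\multicolumn{2}{c}{Metric on the priors}&\multicolumn{2}{c}{Error bound with $n$ points}\\
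\cmidrule(lr){2-3}\cmidrule(lr){4-5}
Utility&in \eqref{eq:old}&here&from \eqref{eq:old}&here\\
\midrule
$W_1$&$W_1$&IPM of convex 1-Lipschitz functions&$n^{-1/d}$&$n^{-2/d}$\\
Mat\'ern, $\nu>1$&$\MMD_\nu$&$\MMD_{\nu+1}$&$n^{-\frac12-\frac\nu d}$&$n^{-\frac12-\frac{\nu+1}d}$\\
ED&ED&$\MMD_{3/2}+\|e^{-|\cdot|}*(\mu-\tmu)\|_\infty$&$n^{-\frac12-\frac1{2d}}$&$n^{-\frac12-\frac3{2d}}$\\
\bottomrule
\end{tabular}
\caption{Prior stability on a cube for smooth likelihoods. The last two columns refer to the best $n$-point approximation of the uniform prior.}
\label{tab:summary}
\end{table}

\paragraph{Contributions.} We prove three groups of results.
\begin{itemize}
\item \textbf{Prior stability in a weaker metric.} Theorem~\ref{thm:main} is a family of bounds indexed by $a\in[0,1]$. On a bounded space, $a=0$ gives back \eqref{eq:old} up to the constant, and $a=1$ gives Table~\ref{tab:summary}. The priors need no density. The theorem also covers unbounded parameter spaces, and ED in dimension $d\ge2$, which \citet{wu2026} leave aside.
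\item \textbf{Optimality of the gain.} For one fixed linear Gaussian experiment, Theorem~\ref{thm:sharp} identifies every Mat\'ern MMD in which the kernel utilities are Lipschitz. It also shows that, on a hyperplane, any IPM controlling the $W_1$ utility must dominate the convex IPM.
\item \textbf{Minimax rates for particle priors.} Theorem~\ref{thm:particles} constructs a single $n$-point prior that attains the last column of Table~\ref{tab:summary} for all smooth experiments at once. Matching lower bounds show that the rates are optimal and that the extra smoothness of the likelihood is needed.
\end{itemize}

Section~\ref{sec:related} places these results in the literature. Section~\ref{sec:ipm} defines the metrics and gives a first example. Section~\ref{sec:stability} states the stability bound and its converse, Section~\ref{sec:particles} treats particle priors, and Section~\ref{sec:conclusion} lists what remains open. The appendices contain the proofs.

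\section{Related Work}\label{sec:related}

\paragraph{Stability of Design Utilities.} \citet{duong2022} study the expected information gain under likelihood perturbations. Transport-based utilities were proposed by \citet{helin2025} and \citet{kerrigan2025}. The two results closest to ours are \eqref{eq:old} and \citet[Theorem 3.5]{helin2025}. The latter bounds the change of the $W_1$ utility by $W_1(\mu,\tmu)+KW_2(\mu,\tmu)$, for sub-Gaussian priors and a forward map with a sufficiently small Lipschitz constant. Both are obtained together with a bound on the distance between the two posteriors, a quantity also studied by \citet{sprungk2020} and \citet{garbuno2023}. Passing from posteriors to utilities by the triangle inequality produces the term $\gamma_\gF(\mu,\tmu)$, so that route cannot give a weaker metric. We never compare the posteriors.

\paragraph{Regularity of Transport Potentials.} \citet{chizat2020} used the convexity of Kantorovich potentials to estimate $W_2^2$ from samples at rate $n^{-2/d}$. \citet{manole2021} and \citet{hundrieser2022} extended this to smooth and semiconcave costs. In particular, \citet[Corollary 3]{manole2021} obtain that rate for $W_1$ between measures with disjoint compact supports. We take from these papers the strategy of freezing a dual optimizer and exploiting its semiconcavity. It does not apply directly here, because the prior and the posterior typically have the same support. The second-order bounds on a $W_1$ potential then degenerate at the ends of transport rays \citep{evans1999,caffarelli2002}. Our observation is that the centered likelihood cancels this degeneracy.

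\paragraph{Kernel Discrepancies and Commutators.} Functions in the range of a kernel operator are smoother than general elements of its Hilbert space, a fact used for improved interpolation estimates by \citet{schaback1999}. By itself this gives no uniform bound here, since the optimal test function is divided by a discrepancy that can be arbitrarily small. We combine positivity of the prior with a commutator estimate of the type introduced by \citet{kato1988}, which we prove directly. \citet{wu2026} already pointed to Kato--Ponce inequalities as a way to obtain \eqref{eq:old} for ED.

\section{Integral Probability Metrics and Their Weakened Forms}\label{sec:ipm}

Throughout, $\gX\subseteq\R^d$ is closed and convex, and measures are finite signed Borel measures on $\gX$. We write $\sigma(f)=\int f\,d\sigma$, $\jb{x}=(1+|x|^2)^{1/2}$, and
\[
\Delta_h^2g(x)=g(x+h)+g(x-h)-2g(x).
\]
Conditions on differences apply whenever the points involved lie in $\gX$. The letter $c$ denotes positive constants that may change from line to line, and $A\lesssim B$ means $A\le cB$.

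\subsection{Integral Probability Metrics}

For a measure $\sigma$ let $\hat\sigma(\zeta)=\int e^{i\zeta\cdot x}\sigma(dx)$, and write functions as $v(x)=\int e^{i\zeta\cdot x}\check v(\zeta)\,d\zeta$. Set
\[
\|v\|_t^2=\int|\check v|^2\jb{\zeta}^{2t}d\zeta,\qquad
\|\sigma\|_{-t}^2=\int|\hat\sigma|^2\jb{\zeta}^{-2t}d\zeta,\qquad
k_t(x)=\int e^{i\zeta\cdot x}\jb{\zeta}^{-2t}d\zeta .
\]
For $t>d/2$, $k_t$ is the Mat\'ern kernel of smoothness $t-d/2$. Its reproducing kernel Hilbert space is the Sobolev space $H^t$ with norm $\|\cdot\|_t$. We use the standard inequalities $\|v\|_\infty\lesssim\|v\|_t$ and $\|uv\|_t\lesssim\|u\|_t\|v\|_t$. For a function on $\gX$, let $\|v\|_{t,\gX}$ be the least norm of an extension to $\R^d$. By the Riesz representation theorem,
\begin{equation}\label{eq:restrict}
\|v\|_{t,\gX}=\sup\{|\sigma(v)|:\ \sigma\text{ finitely supported in }\gX,\ \|\sigma\|_{-t}\le1\}.
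\end{equation}

Each of our IPMs \citep{muller1997} has the form $\gamma_\gF(P,Q)=\|P-Q\|_\gF$ for a norm on measures of total mass zero. We attach an \emph{order} $r$ to each.
\begin{enumerate}
\item \textbf{Wasserstein-1.} Here $\|\sigma\|_\gF=\sup\{\sigma(f): f\text{ is 1-Lipschitz}\}$ and $r=1$.
\item \textbf{Mat\'ern MMD.} For smoothness $\nu>0$, put $r=s=\nu+d/2$ and $\|\sigma\|_\gF=\|\sigma\|_{-s}$. This metric is denoted $\MMD_\nu$.
\item \textbf{Energy Distance.} Put $\nu=1/2$, $r=s=(d+1)/2$ and $\|\sigma\|_\gF^2=\int|\hat\sigma|^2|\zeta|^{-2s}d\zeta$. This equals $-\iint|x-z|\,\sigma(dx)\sigma(dz)$ up to a factor depending on $d$ \citep{szekely2013}, which we drop. Note that $\|\sigma\|_{-s}\le\|\sigma\|_\gF$, and that $k_s$ is a multiple of $e^{-|x|}$.
\end{enumerate}
The last two are called the \emph{kernel cases}. For $W_1$ and ED, all priors are assumed to have a finite first moment.

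\begin{defn}[Weakened Norm]
Let $a\in[0,1]$. Let $\gS_a$ be the set of 1-Lipschitz $g:\gX\to[-1,1]$ that satisfy the one-sided bound $\Delta_h^2g\le2|h|^{1+a}$ for $|h|\le1$. For a measure $\lambda$, define
\[
\|\lambda\|_{\gF,a}=
\begin{cases}
\sup_{g\in\gS_a}|\lambda(g)|&\text{for }W_1,\\[0.5ex]
\|\lambda\|_{-s-a}+\|k_s*\lambda\|_\infty&\text{in the kernel cases.}
\end{cases}
\]
\end{defn}

In the kernel cases, $\|k_s*\lambda\|_\infty\le\|k_s\|_{s+a}\|\lambda\|_{-s-a}$, and $\|k_s\|_{s+a}$ is finite exactly when $a<\nu$. Hence
\begin{equation}\label{eq:absorb}
\|P-Q\|_{\gF,a}\lesssim\MMD_{\nu+a}(P,Q)\qquad\text{if }a<\nu .
\end{equation}
For $W_1$, a function $g\in\gS_1$ has $g-|x|^2$ concave. Define the \emph{convex IPM}
\[
\cvx(P,Q)=\sup\{|(P-Q)(g)|:\ g\text{ convex and 1-Lipschitz}\}.
\]
If $\gX$ lies in the ball of radius $R\ge1$ about the origin, then writing $g=|x|^2-(|x|^2-g)$ gives
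\begin{equation}\label{eq:cvx}
\|P-Q\|_{\gF,1}\le(4R+1)\,\cvx(P,Q).
\end{equation}
In all three cases, and for every $a$, we have $\|P-Q\|_{\gF,a}\le\|P-Q\|_{\gF,0}\lesssim\gamma_\gF(P,Q)$.

\subsection{Motivating Example: A Prior on a Grid}

Let $\gX=[0,1]$, and observe one coin flip with success probability $x$. The $W_1$ utility is $2\sup_f\mathrm{Cov}_\mu(f,x)$, with $f$ ranging over 1-Lipschitz functions. For independent $X,X'\sim\mu$, this covariance is $\frac12\E[(f(X)-f(X'))(X-X')]$, so the utility is $2\,\mathrm{Var}_\mu(x)$. Take $\mu$ uniform on $[0,1]$ and $\tmu$ uniform on the midpoints of $n$ equal subintervals. Then
\[
U_\gF(\mu)-U_\gF(\tmu)=\frac1{6n^2},\qquad W_1(\mu,\tmu)=\frac1{4n}.
\]
Here \eqref{eq:old} loses a full power of the mesh size. We will see that this does not depend on the dimension or on the linear likelihood.

\section{Stability Analysis}\label{sec:stability}

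The example leads to the following question.
\begin{tcolorbox}[colback=white,colframe=black,boxrule=0.8pt,arc=2pt]
\centering\itshape In how weak a sense may two priors be close, if their design utilities are to be equally close?
\end{tcolorbox}

\subsection{Setup and Notation}

We fix a design and omit $\xi$. The likelihood $p(y\mid x)$ is jointly measurable, and for each $x$ it is a probability density with respect to a $\sigma$-finite measure $dy$. Discrete observations are thus allowed. For a prior $\mu$, define the evidence and the centered likelihood by
\[
p(y)=\mu\big(p(y\mid\cdot)\big),\qquad w_y(x)=p(y\mid x)-p(y).
\]
Bayes' rule gives $p(y)(\mu^y-\mu)=w_y\mu$, so
\[
U_\gF(\mu)=\int_\gY J_y(\mu)\,dy,\qquad J_y(\mu)=\|w_y\mu\|_\gF .
\]
This is finite, because $\int|w_y(x)|\,dy\le2$ for every $x$.

\subsection{Prior Stability}

We call $f$ a \emph{witness} for $\sigma$ if $\sigma(f)=\|\sigma\|_\gF$ and $\sigma'(f)\le\|\sigma'\|_\gF$ for every $\sigma'$ of mass zero (with finite first moment for $W_1$ and ED). A witness plus a constant is again a witness. Following \citet{wu2026}, we choose the constant by centering under the approximate prior.

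\begin{lem}[Frozen Witness]\label{lem:frozen}
If $f$ is a witness for $w_y\mu$ and $\tmu(f)=0$, then
\[
J_y(\mu)-J_y(\tmu)\le(\mu-\tmu)(w_yf).
\]
\end{lem}

We measure the smoothness of the likelihood in a norm $\|\cdot\|_\gB$ of order $r+a$.
\begin{itemize}
\item For $W_1$, $\|v\|_\gB$ is the least $C$ such that, for all $x$ and $|h|\le1$,
\[
\jb{x}|v(x)|\le C,\qquad \jb{x}|v(x+h)-v(x)|\le C|h|,\qquad \jb{x}|\Delta_h^2v(x)|\le2C|h|^{1+a}.
\]
\item For the Mat\'ern MMD, $\|v\|_\gB=\|v\|_{s+a,\gX}$.
\item For ED, $\|v\|_\gB=\max\{\|v\|_{s+a,\gX},\|x_1v\|_{s+a,\gX},\dots,\|x_dv\|_{s+a,\gX}\}$.
\end{itemize}
On a bounded space, the factors $\jb{x}$ and $x_j$ only affect constants.

\begin{assumption}\label{asmp}
For some $a\in[0,1]$, there are a continuous weight $\chi:\gX\to(0,\infty)$ and an integrable function $C(y)$ such that $\|\chi\,p(y\mid\cdot)\|_\gB\le C(y)$ for almost every $y$. We write $\Lambda=\int_\gY C(y)\,dy$.
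\end{assumption}

For bounded $\gX$, $\chi=1$ and $a=0$, this says that the likelihood lies in the Lipschitz or Sobolev space that defines the metric, with integrable norm. That is the first half of Assumption~1 of \citet{wu2026}. Their Gaussian example, and every smooth variant of it, satisfies our assumption with $a=1$.

\begin{prop}\label{prop:gauss}
Let $Y=G(x)+\eta$, where $\eta$ is nondegenerate Gaussian noise in $\R^q$ and $G\in C^m(\R^d;\R^q)$ for an integer $m\ge r+1$.
\begin{itemize}
\item If $\gX$ is bounded, Assumption~\ref{asmp} holds with $a=1$ and $\chi=1$.
\item If $G$ and its derivatives up to order $m$ grow at most polynomially, it holds on any $\gX$ with $a=1$ and $\chi=\jb{x}^{-\kappa}$, for some $\kappa\ge1$ that does not depend on the noise covariance.
\end{itemize}
For $W_1$ and a merely Lipschitz $G$, both conclusions hold with $a=0$.
\end{prop}
\begin{proof}Given in Appendix~\ref{app:main}.\end{proof}

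\begin{thm}[Prior Stability in the Weakened Norm]\label{thm:main}
Under Assumption~\ref{asmp}, any two priors $\mu,\tmu$ that integrate $1/\chi$ satisfy
\[
|U_\gF(\mu)-U_\gF(\tmu)|\le c\,M\Lambda\,\Big\|\frac{\mu-\tmu}{\chi}\Big\|_{\gF,a}.
\]
Here $M=1$ for the Mat\'ern MMD, and $M=1+\max\{\mu(|x|),\tmu(|x|)\}$ for $W_1$ and ED. For $W_1$ one can take $c=6$. In the kernel cases, $c$ depends only on $d$, $s$ and $a$.
\end{thm}
\begin{proof}Given in Appendix~\ref{app:main}.\end{proof}

Suppose that $\gX$ is bounded, $\chi=1$ and $a=1$. By \eqref{eq:absorb} and \eqref{eq:cvx}, there is a constant $K$, independent of the priors, such that
\[
|U_\gF(\mu)-U_\gF(\tmu)|\le K\cdot
\begin{cases}
\cvx(\mu,\tmu)&\text{for }W_1,\\
\MMD_{\nu+1}(\mu,\tmu)&\text{for the Mat\'ern MMD with }\nu>1,\\
\MMD_{3/2}(\mu,\tmu)+\|e^{-|\cdot|}*(\mu-\tmu)\|_\infty&\text{for ED.}
\end{cases}
\]
The experiment enters only through $\Lambda$. If $\Lambda$ is bounded over the designs, the estimate is uniform in $\xi$. A design that is optimal for $\tmu$ then loses at most twice the right-hand side under $\mu$.

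\paragraph{Contrast with Earlier Bounds on Unbounded Spaces.} For $Y=X+\eta$ on all of $\R^d$, the hypothesis behind \eqref{eq:old} fails. The norm of $p(y\mid\cdot)$ is independent of $y$ and so is not integrable. The weight $\chi$ removes this obstacle. For $W_1$ and $\chi=\jb{x}^{-\kappa}$, every coupling $(X,\tilde X)$ of the two priors gives
\[
\Big\|\frac{\mu-\tmu}{\chi}\Big\|_{\gF,a}\le(\kappa+1)\,\E\big[\max\{\jb{X},\jb{\tilde X}\}^\kappa\,|X-\tilde X|\big].
\]
By H\"older's inequality, the utility is therefore Lipschitz in $W_p$, for any $p>1$, on priors with bounded moments of order $\kappa p/(p-1)$. In finite dimension, the case $a=0$ thus already gives the utility bound of \citet[Theorem 3.5(ii)]{helin2025}, up to constants, without sub-Gaussian tails and without a smallness condition on $G$.

\subsection{Understanding the Gain and Its Limit}

By Lemma~\ref{lem:frozen}, everything depends on the regularity of $w_yf$.

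\paragraph{Wasserstein-1.} The witness can be built from distances to the zero set $Z$ of $w_y$. Where $w_y>0$, its second derivatives are at most $1/\dist(x,Z)$. Where $w_y<0$, they are at least $-1/\dist(x,Z)$. Multiplication by $w_y$ makes both inequalities point the same way and cancels the singular factor.

\paragraph{Kernel Cases.} For the Mat\'ern MMD, the witness is $k_s*(w_y\mu)/J_y(\mu)$. Moving the outer factor $w_y$ inside the convolution leaves a commutator, which is one derivative smoother than the witness. The other term is $k_s*(w_y^2\mu)/J_y(\mu)$. It is the potential of a nonnegative measure whose mass stays bounded however small $J_y(\mu)$ is.

\medskip
These gains cannot be increased, even when the likelihood is analytic.

\begin{thm}[Optimality of the Gain]\label{thm:sharp}
Let $d\ge2$, $\gX=[-2,2]^d$ and $Y=x_1+\eta$ with $\eta\sim\mathcal N(0,1)$.
\begin{enumerate}
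\item[(i)] Consider either kernel case, and let $\nu'>0$. There is a finite $K$ such that
\[
|U_\gF(\mu)-U_\gF(\tmu)|\le K\MMD_{\nu'}(\mu,\tmu)\quad\text{for all priors }\mu,\tmu
\]
if and only if $\nu'\le\nu+1$ and $\nu'<2\nu$.
\item[(ii)] Consider $W_1$, and let $P,Q$ be probability measures on $\Pi=\{\frac12\}\times[-1,1]^{d-1}$. There is a probability measure $\rho$ on $\gX$ such that $\mu=(P+\rho)/2$ and $\tmu=(Q+\rho)/2$ satisfy
\[
|U_\gF(\mu)-U_\gF(\tmu)|\ge\tfrac14\cvx(\mu,\tmu).
\]
Consequently, if $U_\gF$ is $K$-Lipschitz in an IPM $\gamma$, then $\cvx(P,Q)\le4K\gamma(P,Q)$ for all such $P,Q$.
\end{enumerate}
\end{thm}
\begin{proof}Given in Appendix~\ref{app:sharp}.\end{proof}

\section{Application to Particle Priors}\label{sec:particles}

A particle prior is usually built once and reused for every candidate design. The relevant error is then the worst one over a family of experiments. We determine its order.

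\begin{thm}[Rates for Particle Priors]\label{thm:particles}
Let $\gX=[0,1]^d$ and $\chi=1$. Assume $r\ge1$, which excludes only the Mat\'ern MMD with $d=1$ and $\nu<1/2$.
\begin{enumerate}
\item[(i)] Let $\mu$ have a density bounded by $H$. For each $n\ge1$ there is a prior $\tmu$ on at most $n$ points such that every experiment satisfying Assumption~\ref{asmp} with $a=1$ obeys
\[
|U_\gF(\mu)-U_\gF(\tmu)|\le c(d,r,H)\,\Lambda\,n^{-(r+1)/d}.
\]
\item[(ii)] Let $\mu$ be uniform and let $\tmu$ be any prior on at most $n$ points. Then $\gamma_\gF(\mu,\tmu)\ge c(d,r)\,n^{-r/d}$. Moreover, for each $a\in[0,1]$, some binary experiment satisfying Assumption~\ref{asmp} with $\Lambda\le2\|1\|_\gB$ has
\[
|U_\gF(\mu)-U_\gF(\tmu)|\ge c(d,r,a)\,n^{-(r+a)/d}.
\]
\item[(iii)] Consider $W_1$. Let $\mu$ be any prior, and let $\mu_n$ be the empirical measure of $n\ge2$ independent draws from it. There is a random variable $\epsilon_n$ such that $|U_\gF(\mu)-U_\gF(\mu_n)|\le\Lambda\epsilon_n$ for all experiments satisfying Assumption~\ref{asmp} with $a=1$, and
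\[
\E\,\epsilon_n\le c(d)\cdot\begin{cases}n^{-1/2},&d\le3,\\ n^{-1/2}\log n,&d=4,\\ n^{-2/d},&d\ge5.\end{cases}
\]
\end{enumerate}
\end{thm}
\begin{proof}Given in Appendix~\ref{app:particles}.\end{proof}

The first claim in (ii) shows that no choice of points makes the right-hand side of \eqref{eq:old} smaller than order $n^{-r/d}$. With $a=1$, the second claim shows that (i) is minimax optimal. With $a=0$, it shows that no uniform improvement is possible without extra smoothness. By (iii), plain Monte Carlo sampling attains the optimal $W_1$ rate when $d\ge5$. An accuracy $\epsilon$ then needs order $\epsilon^{-d/2}$ particles, where \eqref{eq:old} asks for order $\epsilon^{-d}$.

\section{Conclusion}\label{sec:conclusion}

An IPM utility is less sensitive to the prior than the IPM that defines it. For $W_1$, Mat\'ern MMD and ED, we have proved prior stability in a weaker metric, located the limit of this gain, and derived optimal rates for particle priors.

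\paragraph{Future Work.} Three questions are not settled here. First, we do not treat infinitely smooth kernels such as the Gaussian. Second, Theorem~\ref{thm:sharp}(ii) proves that the convex IPM is optimal only for perturbations within a hyperplane, and a weaker metric may suffice for perturbations of full dimension. Third, we have not optimized $\Lambda$ or the moment order $\kappa$, both of which can grow with the dimension of the data.

\appendix

\section{Proof of Prior Stability}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:frozen}]
Let $\tilde w_y$ be the centered likelihood under $\tmu$. It differs from $w_y$ by a constant, and $\tmu(f)=0$. Hence $J_y(\tmu)\ge\tmu(\tilde w_yf)=\tmu(w_yf)$. Subtract this from $J_y(\mu)=\mu(w_yf)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Assume polynomial growth first. The Gaussian density is a Schwartz function, and $\jb{y}\le2\jb{y-G(x)}\jb{G(x)}$. By the chain rule there are $N,N'\ge0$, independent of the covariance, such that for $|\alpha|\le m$,
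\[
|\partial_x^\alpha p(y\mid x)|\lesssim\jb{x}^{N}\jb{y-G(x)}^{-q-1}\lesssim\jb{x}^{N'}\jb{y}^{-q-1}.
\]
Take $\kappa=N'+d+1$. The derivatives of $\chi\,p(y\mid\cdot)$ up to order $m$ are then $O(\jb{x}^{-d-1}\jb{y}^{-q-1})$. This bounds each of the three norms $\|\cdot\|_\gB$ by $c\jb{y}^{-q-1}$, which is integrable.

For bounded $\gX$, multiply $G$ by a smooth compactly supported cutoff equal to one on $\gX$, and use the same cutoff in place of $\jb{x}^{-\kappa}$. For Lipschitz $G$, the estimates hold almost everywhere for $|\alpha|\le1$, which suffices for $W_1$ with $a=0$.
\end{proof}

\begin{lem}[Wasserstein Witness]\label{lem:w1}
Consider $W_1$ in the setting of Theorem~\ref{thm:main}. Let $\mu(w)=0$, and suppose that $v=\chi w$ has $L=\|v\|_\gB\in(0,\infty)$. Then $w\mu$ has a witness $f$ such that $\tmu(f)=0$ and $vf/(3ML)\in\gS_a$.
\end{lem}

\begin{proof}
Since $\gX$ is convex, $v$ is $L$-Lipschitz, and so $w$ is continuous. As $\mu(w)=0$, the closed set $Z=\{x\in\gX:w(x)=0\}$ is nonempty, and
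\begin{equation}\label{eq:vanish}
|v(x)|\le L\dist(x,Z).
\end{equation}

\emph{Step 1: Choice of the witness.} The measure $w\mu$ has a finite first moment, since $\jb{x}|w|\le L/\chi$. The supremum defining $\|w\mu\|_\gF$ is therefore attained by a 1-Lipschitz function $f_0$ \citep[Theorem 5.10]{villani2009}. Put
\[
f^+(x)=\inf_{z\in Z}\{f_0(z)+|x-z|\},\qquad f^-(x)=\sup_{z\in Z}\{f_0(z)-|x-z|\}.
\]
Both are 1-Lipschitz, and $f^-\le f_0\le f^+$ with equality on $Z$. Let $f=f^+$ on $\{w\ge0\}$ and $f=f^-$ on $\{w\le0\}$. A segment between points where $w$ has opposite signs meets $Z$, so $f$ is 1-Lipschitz on $\gX$. Since $wf\ge wf_0$, it is a witness. By subtracting a constant from $f_0$ we arrange that $\tmu(f)=0$. Then $|f(x)|\le|x|+\tmu(|\cdot|)\le M\jb{x}$.

\emph{Step 2: Second differences of the witness.} Suppose $v(x)>0$. For any $z\in Z$,
\begin{align*}
f(x+h)+f(x-h)&\le2f(z)+|x-z+h|+|x-z-h|\\
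&\le2f(z)+2\sqrt{|x-z|^2+|h|^2}\le2\big(f(z)+|x-z|\big)+\frac{|h|^2}{\dist(x,Z)}.
\end{align*}
The infimum over $z$ gives $\Delta_h^2f(x)\le|h|^2/\dist(x,Z)$. If $v(x)<0$, the same argument applied to $-f$ gives $\Delta_h^2f(x)\ge-|h|^2/\dist(x,Z)$. Together with \eqref{eq:vanish}, this shows that $v(x)\Delta_h^2f(x)\le L|h|^2$ for every $x$, the case $v(x)=0$ being trivial.

\emph{Step 3: The product.} Let $g=vf$ and $|h|\le1$. Then $|g|\le ML$, and
\[
|g(x+h)-g(x)|\le|v(x+h)|\,|h|+|f(x)|\,|v(x+h)-v(x)|\le2ML|h| .
\]
By convexity of $\gX$, $g$ is $2ML$-Lipschitz. Finally,
\begin{align*}
\Delta_h^2g(x)&=v(x)\Delta_h^2f(x)+f(x)\Delta_h^2v(x)+\sum_\pm\big(v(x\pm h)-v(x)\big)\big(f(x\pm h)-f(x)\big)\\
&\le L|h|^2+2ML|h|^{1+a}+2L|h|^2\le5ML|h|^{1+a}.
\end{align*}
Hence $g/(3ML)\in\gS_a$.
\end{proof}

\begin{lem}[Kernel Witness]\label{lem:kernel}
Let $s>d/2$ and $a\in[0,1]$. Let $\sigma,\lambda$ be measures on $\gX$, and let $\|v\|_{s+a,\gX}<\infty$. If the measure $v\sigma$ is nonnegative, then
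\[
\big|\lambda\big(v\cdot(k_s*\sigma)\big)\big|\le c(d,s,a)\,\|v\|_{s+a,\gX}\,\|\sigma\|_{-s}\,\big(\|\lambda\|_{-s-a}+\|k_s*\lambda\|_\infty\big).
\]
\end{lem}

\begin{proof}
Extend $v$ to $\R^d$ with the same norm. Write $\lambda(v\cdot(k_s*\sigma))=I_1+I_2$, where
\[
I_1=\int(k_s*\lambda)\,v\,d\sigma,\qquad I_2=\iint\big(v(x)-v(z)\big)k_s(x-z)\,\lambda(dx)\sigma(dz).
\]

\emph{Bounding $I_1$.} Since $v\sigma\ge0$, its total variation equals $\sigma(v)$. Thus
\[
|I_1|\le\|k_s*\lambda\|_\infty\,\sigma(v)\le\|k_s*\lambda\|_\infty\|v\|_s\|\sigma\|_{-s}.
\]

\emph{Bounding $I_2$.} Let $S(\zeta)=\jb{\zeta}^{-2s}$. Both $S$ and $\check v$ are integrable. Insert the Fourier integrals of $v$ and $k_s$, and shift the frequency variable of $k_s$ in the term containing $v(z)$. With $\zeta'=\zeta+\theta$, Fubini's theorem gives
\[
I_2=\iint\check v(\theta)\,\big(S(\zeta)-S(\zeta')\big)\,\hat\sigma(-\zeta)\,\hat\lambda(\zeta')\,d\zeta\,d\theta .
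\]
We claim that
\begin{equation}\label{eq:symbol}
|S(\zeta)-S(\zeta')|\,\jb{\zeta}^s\jb{\zeta'}^{s+a}\lesssim\jb{\theta}^{s+a}\big(\jb{\theta}^{-s}+\jb{\zeta}^{-s}+\jb{\zeta'}^{-s}\big).
\end{equation}
If $|\theta|\le\jb{\zeta}/2$, then $\jb{\cdot}$ is comparable to $\jb{\zeta}$ on the segment from $\zeta$ to $\zeta'$. By the mean value theorem, the left side is $O(|\theta|\jb{\zeta}^{a-1})$, which is $O(\jb{\theta}^a)$ because $a\le1$. If $|\theta|>\jb{\zeta}/2$, then $\jb{\zeta}\le2\jb{\theta}$ and $\jb{\zeta'}\le3\jb{\theta}$. The left side is then at most
\[
\jb{\zeta'}^{s+a}\jb{\zeta}^{-s}+\jb{\zeta}^s\jb{\zeta'}^a\jb{\zeta'}^{-s}\lesssim\jb{\theta}^{s+a}\big(\jb{\zeta}^{-s}+\jb{\zeta'}^{-s}\big).
\]
This proves \eqref{eq:symbol}.

Set $A=|\check v|\jb{\cdot}^{s+a}$, $B=|\hat\sigma|\jb{\cdot}^{-s}$ and $D=|\hat\lambda|\jb{\cdot}^{-s-a}$. Since $|\hat\sigma|$ is even,
\[
|I_2|\lesssim\iint A(\theta)B(\zeta)D(\zeta')\big(\jb{\theta}^{-s}+\jb{\zeta}^{-s}+\jb{\zeta'}^{-s}\big)\,d\zeta\,d\theta .
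\]
In each of the three terms, one of $A,B,D$ is multiplied by $\jb{\cdot}^{-s}\in L^2$. The $L^1$ norm of that product is at most a constant times the $L^2$ norm of the function. Applying the Cauchy--Schwarz inequality to the other two functions gives
\[
|I_2|\lesssim\|A\|_{L^2}\|B\|_{L^2}\|D\|_{L^2}=\|v\|_{s+a}\|\sigma\|_{-s}\|\lambda\|_{-s-a}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each norm $\|\cdot\|_\gB$ is a supremum of absolute values of finite linear combinations of point evaluations. In the kernel cases this follows from \eqref{eq:restrict}. Since $\chi(x)=\int\chi(x)p(y\mid x)\,dy$ for every $x$, we get $\|\chi\|_\gB\le\Lambda$. Therefore
\[
\|\chi w_y\|_\gB\le C(y)+\Lambda\,p(y),
\]
and the right side has integral $2\Lambda$.

Fix $y$ outside a null set. Put $v=\chi w_y$, $\sigma=w_y\mu$, $J=\|\sigma\|_\gF$ and $\lambda=(\mu-\tmu)/\chi$. It suffices to prove
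\begin{equation}\label{eq:pointwise}
J_y(\mu)-J_y(\tmu)\le\tfrac c2\,M\,\|v\|_\gB\,\|\lambda\|_{\gF,a},
\end{equation}
because we can then integrate in $y$ and exchange the two priors. The inequality is trivial if $J=0$, so let $J>0$. By Lemma~\ref{lem:frozen}, its left side is at most $\lambda\big(v\,(f-\tmu(f))\big)$ for any witness $f$ of $\sigma$. Note that $v\sigma=\chi w_y^2\mu\ge0$.

\emph{Part 1: Wasserstein-1.} Lemma~\ref{lem:w1} gives \eqref{eq:pointwise} with $c=6$.

\emph{Part 2: Mat\'ern MMD.} The function $f=k_s*\sigma/J$ is a witness with $\|f\|_s=1$. Lemma~\ref{lem:kernel} bounds $\lambda(vf)$ as required. The remaining term satisfies $|\tmu(f)\lambda(v)|\lesssim\|v\|_\gB\|\lambda\|_{-s-a}$.

\emph{Part 3: Energy Distance.} Here $2s=d+1$, and $\int|e^{i\zeta\cdot x}-1|^2|\zeta|^{-2s}d\zeta$ is a constant multiple of $|x|$. By the Cauchy--Schwarz inequality,
\[
f(x)=\frac1J\int(e^{i\zeta\cdot x}-1)\,\hat\sigma(-\zeta)\,|\zeta|^{-2s}d\zeta
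\]
converges absolutely, satisfies $|f(x)|\lesssim|x|^{1/2}$, and is a witness. Let $T(\zeta)=|\zeta|^{-2s}-\jb{\zeta}^{-2s}$, so that $0\le T\le|\zeta|^{-2s}\min\{1,s|\zeta|^{-2}\}$. Define
\[
f_1(x)=\frac1J\int_{|\zeta|>1}e^{i\zeta\cdot x}\hat\sigma(-\zeta)T(\zeta)\,d\zeta,\qquad
g_j(x)=\frac1J\int_{|\zeta|\le1}\int_0^1i\zeta_je^{i\tau\zeta\cdot x}\hat\sigma(-\zeta)T(\zeta)\,d\tau\,d\zeta .
\]
Then
\[
f-\tmu(f)=\frac{k_s*\sigma}J+f_1+\sum_{j=1}^dx_jg_j+c_0,\qquad c_0=-\frac{(k_s*\sigma)(0)}J-f_1(0)-\tmu(f).
\]
Since $\|\sigma\|_{-s}\le J$, Lemma~\ref{lem:kernel} handles the first term. The bound on $T$ gives $\|f_1\|_{s+2}\lesssim1$, and hence also $|c_0|\lesssim M$. Each $g_j$ is a superposition of waves with frequencies in the unit ball, of total weight at most
\[
\frac1J\int_{|\zeta|\le1}|\hat\sigma|\,|\zeta|^{1-2s}d\zeta\le\Big(\int_{|\zeta|\le1}|\zeta|^{1-d}d\zeta\Big)^{1/2}<\infty .
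\]
Multiplication by such a wave has norm at most $2^{s+a}$ on $H^{s+a}$. With the algebra property, we obtain
\[
\Big\|vf_1+\sum_j(x_jv)g_j+c_0v\Big\|_{s+a,\gX}\lesssim M\|v\|_\gB .
\]
Pairing with $\lambda$ completes the proof of \eqref{eq:pointwise}.
\end{proof}

\section{Proof of Optimality}\label{app:sharp}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The likelihood is $\phi(y-x_1)$. Define
\[
b(x)=\int\sign(y)\,\phi(y-x_1)\,dy=2\Phi(x_1)-1,\qquad\text{so that}\qquad\int\sign(y)\,w_y\,dy=b-\mu(b).
\]

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
For sufficiency, take $a=\max\{\nu'-\nu,0\}$. Then $a\le1$ and $a<\nu$, so Proposition~\ref{prop:gauss}, Theorem~\ref{thm:main} and \eqref{eq:absorb} give the bound. For necessity, assume the bound and put $t=\nu'+d/2$. We must show that $t\le s+1$ and $t<2s-d/2$.

\emph{Step 1: $t\le s+1$.} Suppose $t>s+1$. Fix an integer $m>t$ and $0<h<1/m$. Let $u_j=(-1)^j\binom mj$, and for small $\epsilon\ge0$ put
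\[
\mu_\epsilon=\frac1{m+1}\sum_{j=0}^m\delta_{\epsilon u_je_1+jhe_2},\qquad\sigma_h=\frac1{m+1}\sum_{j=0}^mu_j\,\delta_{jhe_2}.
\]
The likelihood is constant on the support of $\mu_0$, so $U_\gF(\mu_0)=0$. In both kernel cases $\|\cdot\|_\gF\ge\|\cdot\|_{-s}$, and the triangle inequality gives
\[
U_\gF(\mu_\epsilon)\ge\big\|(b-\mu_\epsilon(b))\,\mu_\epsilon\big\|_{-s}.
\]
Since $\sum_ju_j=0$, the Fourier transform of $\epsilon^{-1}(b-\mu_\epsilon(b))\mu_\epsilon$ converges pointwise and boundedly to $2\phi(0)\hat\sigma_h$. Also, $\epsilon^{-1}(\hat\mu_\epsilon-\hat\mu_0)$ converges pointwise to $i\zeta_1\hat\sigma_h$, and is $O(|\zeta|)$ uniformly in $\epsilon$. As $t>d/2+1$, dominated convergence applies to both norms. Dividing the assumed bound by $\epsilon$ and letting $\epsilon\to0$ yields
\[
2\phi(0)\,\|\sigma_h\|_{-s}\le K\,\|\sigma_h\|_{-(t-1)}.
\]
For $d/2<\tau<m$, a change of variables gives
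\[
h^{d-2\tau}\|\sigma_h\|_{-\tau}^2=\frac1{(m+1)^2}\int\frac{|1-e^{i\zeta_2}|^{2m}}{(h^2+|\zeta|^2)^\tau}\,d\zeta,
\]
which has a finite positive limit as $h\to0$. Taking $\tau=s$ and $\tau=t-1$, we find $h^s\lesssim h^{t-1}$ as $h\to0$. This is a contradiction.

\emph{Step 2: $t<2s-d/2$.} Let $\mu=(\delta_{e_1}+\delta_{-e_1})/2$. Then
\[
w_y\mu=\tfrac14\big(\phi(y-1)-\phi(y+1)\big)(\delta_{e_1}-\delta_{-e_1}).
\]
Write $k=k_s$ for the Mat\'ern MMD and $k=-|\cdot|$ for ED. For $y\ne0$, the Hilbert norm $\|\cdot\|_\gF$ is differentiable at $w_y\mu$. Its derivative is $\sigma'\mapsto\sign(y)\,\sigma'(f)$, where $f$ is a fixed positive multiple of $k(\cdot-e_1)-k(\cdot+e_1)$. Note that $\mu(f)=\mu(b)=0$.

For a prior $\rho$, let $\mu_\epsilon=\mu+\epsilon(\rho-\mu)$. Then $J_y(\mu_\epsilon)$ is the norm of
\[
w_y\mu+\epsilon\big[w_y(\rho-\mu)-\rho(w_y)\mu\big]-\epsilon^2\rho(w_y)(\rho-\mu).
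\]
Each coefficient has mass zero and norm $O(\sup_{x\in\gX}\phi(y-x_1))$, which is integrable in $y$. We may therefore differentiate under the integral:
\[
\frac{d}{d\epsilon}\Big|_{\epsilon=0^+}U_\gF(\mu_\epsilon)=\int\sign(y)\,(\rho-\mu)(w_yf)\,dy=(\rho-\mu)(bf).
\]
Apply the assumed bound to the mixtures obtained from two priors $\rho$ and $\tilde\rho$, divide by $\epsilon$, and let $\epsilon\to0$. This gives $|\lambda(bf)|\le K\|\lambda\|_{-t}$ for $\lambda=\rho-\tilde\rho$, and by scaling for every $\lambda$ of mass zero. By the Riesz representation theorem, $bf$ agrees on $\gX$ with a function in $H^t$ plus a constant.

Near the interior point $e_1$, the function $b$ is smooth and nonzero, and $k(\cdot+e_1)$ is smooth. Hence $\varphi k\in H^t$ for a smooth cutoff $\varphi$ equal to one near the origin. For ED we use
\[
e^{-|x|}=\cosh|x|-|x|\,\frac{\sinh|x|}{|x|},
\]
in which $\cosh|x|$ and $\sinh|x|/|x|$ are smooth. So $\varphi k_s\in H^t$ in both cases. The Bessel kernel $k_s$ is smooth away from the origin, and all its derivatives decay rapidly at infinity, as one sees from \eqref{eq:heat} below. Therefore $k_s\in H^t$. This means $\int\jb{\zeta}^{2t-4s}d\zeta<\infty$, that is, $t<2s-d/2$.
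\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Let $b_0=2\Phi(\frac12)-1>0.38$. If $\rho$ is supported on $\{x_1=-\frac12\}$ and $\mu=(P+\rho)/2$, then
\[
w_y\mu=\tfrac14\big(\phi(y-\tfrac12)-\phi(y+\tfrac12)\big)(P-\rho),\qquad\text{so}\qquad U_\gF(\mu)=\frac{b_0}2\,W_1(P,\rho).
\]
Write points of $\Pi$ as $x=(\frac12,x')$. A convex 1-Lipschitz function of $x'$ extends to $\R^{d-1}$ with the same properties, and mollification approximates it uniformly. After exchanging $P$ and $Q$ if necessary, we can thus find a smooth convex 1-Lipschitz $g$ with $(P-Q)(g)\ge0.95\,\cvx(P,Q)$.

Define a unit vector $u(x)$ and a point $z(x)$ by
\[
u(x)=\Big(\sqrt{1-\tfrac12|\nabla g(x')|^2},\ -\tfrac1{\sqrt2}\nabla g(x')\Big),\qquad z(x)=x-\frac{u(x)}{u_1(x)}.
\]
Then $z(x)\in\{-\frac12\}\times[-2,2]^{d-1}$. Let $\rho$ be the image of $P$ under $z$. For $x,\bar x\in\Pi$, convexity of $g$ gives
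\begin{align*}
|\bar x-z(x)|\ge u(x)\cdot(\bar x-z(x))&=|x-z(x)|-\tfrac1{\sqrt2}\nabla g(x')\cdot(\bar x'-x')\\
&\ge|x-z(x)|+\tfrac1{\sqrt2}\big(g(x')-g(\bar x')\big).
\end{align*}
By the gluing lemma, every coupling of $Q$ and $\rho$ is the law of $(\bar X,z(X))$ for some $\bar X\sim Q$ and $X\sim P$. Taking expectations, we get $W_1(Q,\rho)\ge W_1(P,\rho)+(P-Q)(g)/\sqrt2$. Since $\cvx(P,Q)=2\cvx(\mu,\tmu)$,
\[
U_\gF(\tmu)-U_\gF(\mu)\ge\frac{0.95\,b_0}{\sqrt2}\,\cvx(\mu,\tmu)\ge\frac14\,\cvx(\mu,\tmu).
\]
The last claim follows because $\gamma(P,Q)=2\gamma(\mu,\tmu)$ for every IPM $\gamma$.
\end{proof}

\section{Proof of the Rates for Particle Priors}\label{app:particles}

\begin{proof}[Proof of Theorem~\ref{thm:particles}]
Partition the cube into cells $Q$ of side $h$ and center $x_Q$, where $1/h$ is an integer.

\emph{Part (i).} Fix an integer $m>2r+2$, and let $N$ be the dimension of the space of polynomials of degree less than $m$. By the theorem of \citet{tchakaloff1957}, there is a nonnegative measure $\tmu_Q$ on at most $N$ points of $\overline Q$ that integrates these polynomials as $\mu|_Q$ does. Put $\tmu=\sum_Q\tmu_Q$, $\lambda_Q=\mu|_Q-\tmu_Q$ and $\lambda=\mu-\tmu$. Each $\lambda_Q$ has total variation at most $2Hh^d$.

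For $n\ge N$, take the smallest $h$ with $Nh^{-d}\le n$, so that $h\lesssim n^{-1/d}$. For $n<N$, any point mass works after enlarging the constant. By Theorem~\ref{thm:main}, it suffices to show that $\|\lambda\|_{\gF,1}\lesssim h^{r+1}$.

For $W_1$, let $g$ be convex and 1-Lipschitz, extended to $\R^d$. Let $A_Q$ be an affine function supporting $g$ at $x_Q$. The cell lies in the convex hull of the points $x_Q\pm dh\,e_j$, and $g-A_Q$ is convex and nonnegative. Hence
\[
0\le g-A_Q\le\sum_{j=1}^d\Delta^2_{dh\,e_j}g(x_Q)\qquad\text{on }\overline Q .
\]
Along a row of cells in direction $e_j$, the $j$th second differences telescope to at most $2d$ first differences, each of size at most $dh$. There are $h^{1-d}$ rows in each direction. Since $\lambda_Q(A_Q)=0$, we obtain $|\lambda(g)|\lesssim h^d\cdot h^{1-d}\cdot h=h^2$. Now apply \eqref{eq:cvx}.

For the kernel cases, let $\Psi_u(x)=u^{-d/2}e^{-|x|^2/(4u)}$. The identity $\Gamma(t)\jb{\zeta}^{-2t}=\int_0^\infty u^{t-1}e^{-u\jb{\zeta}^2}du$ gives
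\begin{equation}\label{eq:heat}
k_t=c(d,t)\int_0^\infty u^{t-1}e^{-u}\,\Psi_u\,du .
\end{equation}
If $u\le h^2$, then $\sum_Q\sup_{\overline Q}\Psi_u(z-\cdot)\lesssim u^{-d/2}$ uniformly in $z$, so $\|\Psi_u*\lambda\|_\infty\lesssim h^du^{-d/2}$. If $u\ge h^2$, subtract on each cell the Taylor polynomial of degree $m-1$. This gives
\[
|\Psi_u*\lambda(z)|\lesssim h^{m+d}\sum_Q\sup_{\overline Q}|\nabla^m\Psi_u(z-\cdot)|\lesssim h^mu^{-m/2}.
\]
Inserting both estimates in \eqref{eq:heat}, we get $\|k_t*\lambda\|_\infty\lesssim h^{2t}$ whenever $d<2t<m$. With $t=s$, this bounds $\|k_s*\lambda\|_\infty$ by $ch^{2s}\le ch^{s+1}$, because $s\ge1$. With $t=s+1$, it gives
\[
\|\lambda\|_{-s-1}^2=\lambda(k_{s+1}*\lambda)\le2\|k_{s+1}*\lambda\|_\infty\lesssim h^{2s+2}.
\]

\emph{Part (ii).} We use the classical bump construction for quadrature lower bounds \citep[see][]{novak1988}. Let $1/h$ be the smallest multiple of $4$ with $h^{-d}\ge8n$. At least $h^{-d}/8$ of the cells in $\{x_1\le\frac14\}$ have no atom of $\tmu$ in their interior. Fix a nonzero smooth $\varphi$ with $0\le\varphi\le1$ and support in $(-\frac12,\frac12)^d$. Let $B$ be the sum of $\varphi((x-x_Q)/h)$ over these cells. Then $\mu(B)\gtrsim1$, and $B$ vanishes on the support of $\tmu$.

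We have $\|B\|_t\lesssim h^{-t}$ for integers $t\ge0$, and hence for all real $t\ge0$ by H\"older's inequality on the Fourier side. Also, $B$ is $O(1/h)$-Lipschitz, and $|\Delta_z^2B|\lesssim\min\{1,|z|^2/h^2\}\le(|z|/h)^{1+a}$. In all three cases it follows that
\[
\gamma_\gF(\mu,\tmu)\gtrsim h^r(\mu-\tmu)(B)\gtrsim h^r,\qquad\|B\|_\gB\lesssim h^{-r-a}.
\]
Consider the binary experiment $p(\pm\mid x)=\frac12\pm\epsilon h^{r+a}B(x)$. For a small constant $\epsilon>0$, this is a valid likelihood with $\Lambda\le2\|1\|_\gB$. It is uninformative under $\tmu$, so $U_\gF(\tmu)=0$. On the cube, the function $\frac12-x_1$ is Lipschitz and has finite norm $\|\cdot\|_{s,\gX}$. It also has mean zero under $\mu$. Testing $w_+\mu$ against it gives
\[
U_\gF(\mu)\gtrsim\epsilon h^{r+a}\int(\tfrac12-x_1)\,B\,d\mu\gtrsim h^{r+a}.
\]
Since $h\gtrsim n^{-1/d}$, both claims follow.

\emph{Part (iii).} By Theorem~\ref{thm:main} and \eqref{eq:cvx}, we can take $\epsilon_n=c(d)\,\cvx(\mu,\mu_n)$. The convex 1-Lipschitz functions on the cube that vanish at the origin have metric entropy $O(\epsilon^{-d/2})$ in the supremum norm \citep{bronshtein1976}. As in \citet{chizat2020}, Dudley's entropy bound then gives, for every $\tau\in(0,1)$,
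\[
\E\,\cvx(\mu,\mu_n)\lesssim\tau+n^{-1/2}\Big(1+\int_\tau^1\epsilon^{-d/4}\,d\epsilon\Big).
\]
Choose $\tau=n^{-1/2}$ if $d\le4$, and $\tau=n^{-2/d}$ if $d\ge5$.
\end{proof}

\end{document}
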